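# A Simple Convergence Proof for Incremental One-Class Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Labusch, Timm, and Martinetz for the OneClassMaxMinOver (OMMO) algorithm. It rests on one observation: the sample that the algorithm forgets has at least the average score of the stored samples. Completing a square then shows that after $t$ steps the normalised weight vector is within $3/(\rho_*\sqrt t)$ of the maximum margin solution, where $\rho_*$ is the optimal margin. The original estimate gives only $\mathcal O(t^{-1/4})$ for this distance. A counting argument shows that only support vectors remain after an explicit number of steps. As a supplement, we derive the $\mathcal O(1/t)$ rate that the three authors expected.

## 1 Introduction

One-class support vector classification describes a dataset by the hyperplane that separates it from the origin with the largest margin [1]. For users who have to write their own training code, Labusch, Timm, and Martinetz [2] designed OMMO, which keeps an integer counter for each sample and makes two counter updates per step. Their main result is that OMMO approaches the maximum margin solution as $\mathcal O(1/\sqrt t)$ and eventually stores nothing but support vectors.

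A method meant for readers without training in optimisation should have a proof that is as easy to follow as its code. Here we prove both parts of the result in a few lines each, using only the definition of the margin and elementary properties of the scalar product. The complete argument is in Section 3.1.

## 2 Previous Work

Novikoff [3] analysed the perceptron by comparing an upper bound on the length of the weight vector with a lower bound on its component in the optimal direction. Both [2] and our proof use this scheme. For MinOver [4], which always learns the worst sample, Martinetz [5] gave the rates $\mathcal O(1/\sqrt t)$ and $\mathcal O(1/t)$. Ramdas and Peña [6] obtained the distance bound $4/(\rho_*\sqrt t)$ for the same rule by viewing it as a subgradient method for a strongly convex function. MinOver, however, never discards a sample. Forgetting was added in MaxMinOver [7] and its successors [2, 8].

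The proof in [2], which builds on [7], is the simplest one for OMMO that we know of. It has three stages:

- An induction with a chain of nine relations gives $\|w_t\|\le\rho_*t+3\sqrt t$ for the weight vector $w_t$.
- Forgetting steps are matched with earlier learning steps, which yields $\cos\gamma_t\ge1-3/(\rho_*\sqrt t)$ for the angle $\gamma_t$ to the solution. The angle itself is thereby bounded only by $\mathcal O(t^{-1/4})$.
- An orthogonal decomposition and two proofs by contradiction remove the non-support vectors.

The first stage compares the score of the forgotten sample with the *smallest* score. We compare it with the *average* score, $\|w_t\|^2/t$. The growth of $\|w_t\|^2$ then has a bound that does not involve $w_t$ and can simply be summed. We also dispense with the matching, the decomposition, and both indirect arguments.

The ingredients have precedents. The quantity $\|w_t\|^2/t$ is used in the update threshold of [9]. Comparing the worst stored point with the average is standard for Frank–Wolfe methods with away steps [10]. Indeed, if OMMO forgot the mean $w_t/t$ in place of a sample, then $w_t/t$ would follow the Frank–Wolfe method with step size $2/(t+1)$, and Proposition 1 below is the counterpart of the usual estimate for that method [11]. The use of a gap between support vectors and other samples is implicit in [2] and familiar from active set identification [12, 13]. Our contribution is the short proof that these ideas give for OMMO. It assumes no result from the cited papers.

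## 3 OneClassMaxMinOver

As in [2], let $\mathcal X=\{x_1,\dots,x_L\}$ consist of unit vectors, possibly in the feature space of a kernel, that are linearly separable from the origin. Thus

$$\rho_*=\max_{\|w\|=1}\ \min_i\ w^Tx_i \tag{1}$$

is positive. Let $w_*$ attain the maximum. A sample $x_i$ is a *support vector* if $w_*^Tx_i=\rho_*$.

The algorithm keeps a counter $\alpha_i$ for each sample, initially zero. With the counters as they stand after $t$ steps, write

$$w_t=\sum_i\alpha_ix_i,\qquad h_t(x)=w_t^Tx,\qquad \mathcal X'(t)=\{x_i:\alpha_i>0\}.$$

We call $h_t(x)$ the *score* of $x$ and the members of $\mathcal X'(t)$ the *stored* samples.

> **Algorithm 1: OMMO [2].** For $t=0,1,2,\dots$
>
> 1. Choose $x_{\min}(t)\in\mathcal X$ with the lowest score.
> 2. Choose $x_{\max}(t)\in\mathcal X'(t)$ with the highest score. At $t=0$, when nothing is stored, take $x_{\max}(0)=x_{\min}(0)$.
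> 3. Add 2 to the counter of $x_{\min}(t)$ and subtract 1 from that of $x_{\max}(t)$.
>
> The output after $t\ge1$ steps is $\hat w_t=w_t/\|w_t\|$.

Ties may be broken arbitrarily. The counters remain non-negative integers, and

$$\sum_i\alpha_i=t,\qquad w_{t+1}=w_t+2x_{\min}(t)-x_{\max}(t). \tag{2}$$

The main result of [2] consists of two statements:

- The output $\hat w_t$ tends to $w_*$ with error $\mathcal O(1/\sqrt t)$.
- From some step on, every stored sample is a support vector.

### 3.1 Proof of Convergence

**Proposition 1.** *For all $t\ge0$ we have $\|w_t\|^2\le\rho_*^2t^2+9t$.*

*Proof.* Let $t\ge1$. No direction has a margin above $\rho_*$, and a maximum is at least an average. Hence

$$h_t(x_{\min}(t))\le\rho_*\|w_t\|,\qquad h_t(x_{\max}(t))\ge\frac1t\sum_i\alpha_ih_t(x_i)=\frac{\|w_t\|^2}{t}. \tag{3}$$

The update $d_t=2x_{\min}(t)-x_{\max}(t)$ therefore satisfies

$$w_t^Td_t\ \le\ 2\rho_*\|w_t\|-\frac{\|w_t\|^2}{t}\ =\ \rho_*^2t-\frac{(\|w_t\|-\rho_*t)^2}{t}\ \le\ \rho_*^2t .$$

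Since $\|d_t\|\le3$, we get $\|w_{t+1}\|^2-\|w_t\|^2\le2\rho_*^2t+9$. This also holds at $t=0$, where $w_0=0$. Summing gives $\|w_t\|^2\le\rho_*^2t(t-1)+9t$. □

**Theorem 1.** *For all $t\ge1$, the angle $\gamma_t$ between $w_t$ and $w_*$ satisfies*

$$\|\hat w_t-w_*\|\ \le\ \gamma_t\ \le\ \tan\gamma_t\ \le\ \frac{3}{\rho_*\sqrt t}.$$

*Proof.* We have $w_*^Tw_t=\sum_i\alpha_i\,w_*^Tx_i\ge\rho_*t$, so $w_t\neq0$ and $\gamma_t<\pi/2$. By Proposition 1,

$$\tan^2\gamma_t=\frac{\|w_t\|^2}{(w_*^Tw_t)^2}-1\ \le\ \frac{\rho_*^2t^2+9t}{\rho_*^2t^2}-1=\frac{9}{\rho_*^2t}.$$

The other two inequalities compare chord, arc, and tangent on the unit circle. □

If all samples are support vectors, the second statement is trivial. Otherwise, let $\Delta>0$ be the smallest value of $w_*^Tx-\rho_*$ among the non-support vectors $x$, and let $T$ be the least integer greater than $36/(\rho_*\Delta)^2$.

**Theorem 2.** *For all $t\ge2T$, the set $\mathcal X'(t)$ contains only support vectors.*

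*Proof.* For $t\ge T$, every non-support vector $x$ has a higher score than every support vector $s$, because Theorem 1 and $\|x-s\|\le2$ give

$$\hat w_t^T(x-s)\ \ge\ \Delta-2\|\hat w_t-w_*\|\ \ge\ \Delta-\frac{6}{\rho_*\sqrt t}\ >\ 0 .$$

So $x_{\min}(t)$ is a support vector, and $x_{\max}(t)$ is a non-support vector whenever one is stored. The sum of the counters of the non-support vectors is at most $T$ at time $T$. From then on it falls by one in each step until it is zero, and there it stays. □

This completes the proof of the main result. Theorem 1 contains the cosine estimate of [2], since $\cos\gamma_t\ge1-\|\hat w_t-w_*\|$. It also gives

$$1-\cos\gamma_t=\tfrac12\|\hat w_t-w_*\|^2\le\frac{9}{2\rho_*^2t},\qquad \min_i\hat w_t^Tx_i\ge\rho_*-\frac{3}{\rho_*\sqrt t}.$$

*Remark.* The description in [2] allows two other readings, and the proofs cover both. If the counter of $x_{\min}(t)$ is raised before $x_{\max}(t)$ is chosen, then $x_{\max}(t)$ still scores at least as high as every stored sample, which is all we used. If the subtraction is skipped in the first step, the counters sum to 2 after that step and $\|w\|^2=4$. Labelled as time $t=2$, this state satisfies (2) and Proposition 1, and the arguments proceed from there unchanged.

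### 3.2 Soft-OneClassMaxMinOver

The 2-norm soft margin version follows by the standard reduction used in [2]. For unit feature vectors $\phi(x_i)$ and $C>0$, the problem is

$$\min_{w,\xi}\ \tfrac12\|w\|^2+\tfrac C2\sum_i\xi_i^2\quad\text{s.t.}\quad w^T\phi(x_i)\ge1-\xi_i\ \text{ for all } i.$$

Put $v=(w,\sqrt C\,\xi)$ and $z_i=(\phi(x_i),e_i/\sqrt C)$, where the $e_i$ are the standard basis vectors of $\mathbb R^L$. The task becomes minimising $\frac12\|v\|^2$ subject to $v^Tz_i\ge1$, and its solution points in the maximum margin direction of the $z_i$. The soft algorithm is OMMO applied to the $z_i$, whose scalar products are $\phi(x_i)^T\phi(x_j)+\delta_{ij}/C$.

All $z_i$ have length $\sqrt{1+1/C}$, so normalising them changes no selection. After normalisation, the unit vector $(0,\sum_ie_i/\sqrt L)$ has margin $1/\sqrt{L(C+1)}>0$. Theorems 1 and 2 therefore apply in the extended space.

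## 4 Further Results & Examples

This section is not needed for the main result. Labusch et al. expected, in view of [5], that OMMO converges as $\mathcal O(1/t)$. This follows from Section 3.1 by showing that the error orthogonal to $w_*$ stays bounded once only support vectors are involved. The same plan is used for MinOver in [5] and for Frank–Wolfe iterations in [14].

**Theorem 3.** *For each fixed dataset, $\tan\gamma_t=\mathcal O(1/t)$.*

*Proof.* For each support vector put $y_i=x_i-\rho_*w_*$. Then $y_i\perp w_*$ and $\|y_i\|\le1$. There is a constant $c>0$ such that, for every non-empty set $A$ of these vectors and every non-negative combination $u$ of the members of $A$,

$$\max_{y\in A}u^Ty\ge c\|u\|. \tag{4}$$

To see this, it suffices to consider $\|u\|=1$. Such combinations form a compact set, since finitely generated cones are closed. On this set the left side is continuous, and it is positive because $1=u^Tu$ is a non-negative combination of the numbers $u^Ty$. As there are finitely many sets $A$, (4) follows.

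By Theorem 2 and its proof, for large $t$ all stored and selected samples are support vectors. Then $u_t=w_t-\rho_*t\,w_*=\sum_i\alpha_iy_i$ satisfies $u_{t+1}=u_t+2y_{\min}-y_{\max}$, and a support vector $x_i$ has score $\rho_*^2t+u_t^Ty_i$. Proposition 1 implies $\rho_*\|w_t\|\le\rho_*^2t+9/2$, so (3) gives $u_t^Ty_{\min}\le9/2$. Applying (4) to the stored samples gives $u_t^Ty_{\max}\ge c\|u_t\|$. Hence

$$\|u_{t+1}\|^2\le\|u_t\|^2+27-2c\|u_t\|.$$

Thus $\|u_t\|$ can grow only when it is below $27/(2c)$, and then by at most 3. It is therefore bounded, and $\tan\gamma_t=\|u_t\|/(\rho_*t)$. □

One family of datasets shows that neither rate can be improved. Take orthonormal vectors $e_0,\dots,e_L$ and $x_i=(e_0+e_i)/\sqrt2$ for $i=1,\dots,L$. Their mean $p$ satisfies $p^Tx_i=\|p\|^2$ for all $i$, and every unit vector $w$ has $\min_iw^Tx_i\le w^Tp\le\|p\|$. So $p=\rho_*w_*$, all samples are support vectors, and

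$$(\rho_*t\tan\gamma_t)^2=\|w_t-tp\|^2=\frac12\sum_i\Big(\alpha_i-\frac tL\Big)^2=\frac12\Big(\sum_i\alpha_i^2-\frac{t^2}{L}\Big).$$

For a given $t$ and $L=2t$, the inequality $\alpha_i^2\ge\alpha_i$ yields $\tan\gamma_t\ge1/(2\rho_*\sqrt t)$. The bound of Theorem 1, which is uniform over datasets, is thus attained up to a factor of 6. For $L=2$ and every odd $t$, we have $|\alpha_i-t/2|\ge1/2$ and hence $\tan\gamma_t\ge1/(2\rho_*t)$, which matches Theorem 3.

## 5 Conclusions

Once the forgotten sample is compared with the average, the coefficients $2$ and $-1$ of the OMMO learning rule are exactly those needed to complete a square. Convergence then follows from one summation, and the removal of non-support vectors from counting. The argument is shorter than the original one, gives the rate $\mathcal O(1/\sqrt t)$ for the direction itself, and says when the last non-support vector must have disappeared. The constant in the supplementary $\mathcal O(1/t)$ rate comes from compactness, and we have not made it explicit.
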